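# Sharp Limits on Recovering Shortest Paths from Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sober, Ravier and Daubechies showed that the Manifold Moving Least-Squares (Manifold-MLS) approximant of a $C^k$ manifold, sampled with fill distance $h$, reproduces geodesic distances to order $h^{k-1}$. They also used it to compute shortest paths. In this paper we determine how accurately the paths themselves can be recovered. We consider noiseless samples of closed manifolds of dimension at least two, with uniform bounds on the reach, the diameter and $k\ge2$ derivatives. If a computed path only has to be close to some true shortest path, the optimal worst-case error is of order $h^{2/3}$ for $k=2$ and $h^{k-2}$ for $k\ge3$. The lower bound applies to every method. If the endpoints are prescribed and the true path remains shortest when prolonged by $\tau\le 1/2$, the sharp bound is $\min\{1,(h^k/\tau)^{1/2},h^{k-1}/\tau\}$. Thus the order $k-1$ is optimal for paths away from the cut locus, and cannot be attained uniformly. We also show that a path whose length is within $\varepsilon$ of the minimum lies within $O(\varepsilon^{1/3})$ of a shortest path, and within $O(\varepsilon^{1/2})$ if $k\ge4$. Both exponents are sharp.

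## 1 Introduction

Data in graphics, imaging and learning are often modeled as samples of an unknown submanifold $M\subset\mathbb R^D$. Two objects are routinely computed from such samples: the geodesic distance between two points, and a shortest path joining them. The path is what one needs in order to interpolate between two shapes or to plan a motion.

Distances have been studied at length, starting with the analysis of neighborhood graphs in [6]. Sober, Ravier and Daubechies [16] obtained a relative error of $O(h^{k-1})$ with the Manifold-MLS approximant $M^h$ of Sober and Levin [15]. Arias-Castro and Chau [4] then showed that the optimal relative error for $k=2$ is of order $h^2$. For $n$ random samples of a $d$-dimensional manifold, Aamari, Berenfeld and Levrard [1] obtained the optimal relative error $n^{-k/d}$, up to logarithms.

Less is known about paths. The theorem of [16] concerns lengths, although its Sections 2.3 and 3.2 also speak of the convergence of paths. Arias-Castro and Le Gouic [5] prove that graph paths converge by a compactness argument, which gives no rate. In Riemannian geometry, the cut locus is known to depend continuously on the metric in the $C^2$ topology [2, 7], and the cut time is known to be Lipschitz in the initial direction [12, 13]. To our knowledge, no rate for paths that is uniform in the endpoints has been published, and no lower bound either.

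The difficulty is visible on a round sphere. If $q$ is nearly antipodal to $p$, a tiny deformation can move the shortest path from $p$ to $q$ far away. It is therefore natural to accept a computed path if it is close to *some* true shortest path, whose endpoints may differ slightly from $p$ and $q$.

Our main result is that, even in this lenient sense, the optimal worst-case error is of order $h^\kappa$, where

$$
\kappa=\max\{k/3,\;k-2\}=\begin{cases}2/3,&k=2,\\ k-2,&k\ge3\end{cases}
$$

(Theorem 1). In particular, no method achieves $O(h^{k-1})$ uniformly. The result holds over classes of manifolds of dimension $d\ge2$ with bounded reach, diameter and $C^k$ norm, provided the bounds admit small perturbations of the unit sphere. Theorem 2 gives the sharp relation between nearly minimal length and closeness to a shortest path. Theorem 3 treats prescribed endpoints and shows where the order $k-1$ is the right one.

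The exponent has a simple source. A ridge of height $h^k$ and any width $w\ge h$ can be hidden among the samples of a sphere. If two points are within $\delta$ of being antipodal, walking around the ridge costs only about $\delta w^2$. A path that runs along the ridge must therefore be moved by $w$, or shortened by $h^k/w^2$, before it can become shortest. The best choice of $w$ gives $h^\kappa$.

Hiding bumps between samples is a standard device [1, 4]. The upper bounds use the idea behind Ekeland's principle [9], that an approximate minimizer is near an exact minimizer of a perturbed problem. They also use Cartan's comparison of curvature in parallel frames [8], and an inequality for nonnegative functions of the kind used by Fefferman and Phong [11].

## 2 Definitions, Assumptions and Results

### 2.1 Manifolds and Paths

Fix integers $d\ge2$, $D>d$, $k\ge2$ and a number $\Lambda\ge1$.

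**Definition 1.** The class $\mathfrak M_k$ consists of the closed, connected, $C^\infty$, $d$-dimensional submanifolds $M\subset\mathbb R^D$ with the following properties. The reach is at least $1/\Lambda$, and the intrinsic diameter is at most $\Lambda$. Each $x\in M$ has a neighborhood that is a graph over the ball of radius $1/\Lambda$ in $T_xM$, with $C^k$ norm at most $\Lambda$.

Only $k$ derivatives are controlled (see also Remark 2). The letters $c,C,h_0$ denote positive constants depending on $d,D,k,\Lambda$, and in the lower bounds also on the quasi-uniformity constant below. We write $\rho_M$ or $\rho$ for the geodesic distance. We use three standard facts about $M\in\mathfrak M_k$.

- **(G1)** The second fundamental form $\mathrm{II}$ and its covariant derivatives up to order $k-2$ are bounded by $C$. By the Gauss equation, the same holds for the curvature tensor. The injectivity radius is at least $c$ [3], and $\rho(x,y)\le C|x-y|$ [14].
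- **(G2)** For two geodesics of speed at most $1$, the quantity $|\gamma_1-\gamma_2|+|\dot\gamma_1-\dot\gamma_2|$ grows by at most a factor $C$ over a time $\Lambda+2$. Indeed, the Jacobi equation gives this for the Sasaki metric, which is comparable to the ambient one because $\mathrm{II}$ is bounded.
- **(G3)** There is $r_0\in[c,1]$ such that $4r_0$ is below the injectivity radius and, on the ball of radius $4r_0$, the map $\exp_x$ is $2$-bi-Lipschitz and $\operatorname{Hess}\rho(x,\cdot)^2\ge1$.

A *path* is a rectifiable curve, parametrized by arc length unless stated otherwise. Its *excess* is its length minus the geodesic distance between its endpoints. A subpath has no larger excess. A *shortest path* is a path of excess zero, and constant paths are allowed.

We compare curves by the Fréchet distance $d_F$, the infimum of the uniform distance in $\mathbb R^D$ over monotone reparametrizations. For a continuous curve $\alpha$ in $\mathbb R^D$ we put

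$$
\operatorname{err}_M(\alpha)=\inf\{d_F(\alpha,\gamma):\gamma\text{ is a shortest path in }M\}.
$$

**Lemma 1.** *A path made of two geodesic segments, each of length at least $t\in(0,r_0]$, which turns by an angle $\theta$ at the vertex, has excess at least $ct\theta^2$.*

*Proof.* We may assume that both lengths equal $t$. Let $-K^2<0$ be a lower curvature bound and let $\rho$ be the distance between the endpoints. Toponogov's hinge theorem [8] gives

$$\cosh(K\rho)\le\cosh(2Kt)-\sinh^2(Kt)(1-\cos\theta).$$

Hence $2t-\rho\ge ct\theta^2$. ∎

Given a path $\alpha:[0,\ell]\to M$, split $[0,\ell]$ into $\lceil \ell/r_0\rceil$ equal intervals. On each, replace $\alpha$ by the constant-speed shortest path with the same endpoints. We call the result the *polygon* $\alpha_0$ of $\alpha$.

**Lemma 2.** *If $\alpha$ has excess at most $\varepsilon\le r_0/4$, then $\rho(\alpha(s),\alpha_0(s))\le C\sqrt\varepsilon$ for all $s$. If also $\ell>r_0$, then $\alpha_0$ has speed in $[1-C\varepsilon,1]$, and its velocity jumps by at most $C\sqrt\varepsilon$ at each of at most $C$ vertices.*

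*Proof.* Consider a piece of length $b$ with endpoints $x,y$, and let $s$ lie at the fraction $\lambda$ of its interval. By (G3), the function $(1-\lambda)\rho(\cdot,x)^2+\lambda\rho(\cdot,y)^2$ has Hessian at least $1$ nearby. It is minimal at $\alpha_0(s)$, with value $\lambda(1-\lambda)\rho(x,y)^2$. At $\alpha(s)$ its value is at most $\lambda(1-\lambda)b^2$. Since $b-\rho(x,y)\le\varepsilon$, the first claim follows.

If $\ell>r_0$, every side of the polygon has length at least $r_0/4$, and the polygon has excess at most $\varepsilon$. Lemma 1 then bounds the turning angles. ∎

**Lemma 3.** *Let $0<t\le r_0$ and $\varepsilon\le1$. Let $\alpha:[0,\ell]\to M$ be a path and $\omega:\mathbb R\to M$ a unit-speed geodesic with $\omega(\ell)=\alpha(\ell)$. If $\alpha$ followed by $\omega|_{[\ell,\ell+t]}$ has excess at most $\varepsilon$, then $\rho(\alpha(s),\omega(s))\le C\sqrt{\varepsilon/t}$ on $[0,\ell]$.*

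*Proof.* The claim is trivial if $\varepsilon\ge t/4$ or $\ell\le2\varepsilon$. Otherwise, Lemma 2 allows us to replace $\alpha$ by $\alpha_0$. By Lemma 1,

$$|\dot\alpha_0(\ell)-\dot\omega(\ell)|\le C\sqrt{\varepsilon/\min\{t,\ell\}}.$$

If $\ell\le r_0$, then (G3) bounds $\rho(\alpha_0(s),\omega(s))$ by $2\ell$ times this quantity, which suffices. If $\ell>r_0$, apply (G2) to the sides of the polygon one at a time, using the velocity jumps from Lemma 2. ∎

### 2.2 Samples and Reconstructions

**Sampling Assumptions**

1. $M\in\mathfrak M_k$.
2. $R\subset M$ is finite, and its fill distance $\sup_{x\in M}\operatorname{dist}(x,R)$ is at most $h$.

As in [16], a sample is *quasi-uniform* if its fill distance is at most $c_{qu}$ times half the smallest distance between its points. A *method* is any rule that assigns to $R$, $h$ and two query points $p,q$ a continuous curve in $\mathbb R^D$ from $p$ to $q$.

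We write $d_H$ for the Hausdorff distance, $P^M_x$ for the orthogonal projector onto $T_xM$, and $\Pi_M$ for the nearest-point projection. The next lemma collects standard estimates. A proof is given in the Appendix.

**Lemma 4.** *Let $M,N\in\mathfrak M_k$ and $h\le h_0$. If $d_H(M,N)\le h^k$, then (a)–(c) hold for $x\in M$ and $y\in N$, and also with $M$ and $N$ exchanged.*

*(a) $|P^M_x-P^N_y|\le C(|x-y|+h^{k-1})$.*

*(b) If $k\ge3$, then for tangent vectors of norm at most $1$,*

$$|\mathrm{II}^M_x(v_1,v_2)-\mathrm{II}^N_y(\tilde v_1,\tilde v_2)|\le C\big(|x-y|+|v_1-\tilde v_1|+|v_2-\tilde v_2|+h^{k-2}\big).$$

*(c) The map $\Pi_M|_N$ multiplies speeds by $1+O(h^k)$. The map $y\mapsto\Pi_My-y$ is $Ch^{k-1}$-Lipschitz on $N$. Moreover, $|\Pi_M\Pi_Nx-x|\le Ch^{2k-1}$.*

*(d) If instead a set $R\subset M\cap N$ has fill distance at most $h$ in both manifolds, then $d_H(M,N)\le Ch^k$.*

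Projecting shortest paths in both directions, we obtain from (c) and (G1) that

$$
|\rho_N(y_1,y_2)-\rho_M(\Pi_My_1,\Pi_My_2)|\le Ch^k\qquad(y_1,y_2\in N). \tag{1}
$$

### 2.3 Main Results

Let $S\subset\mathbb R^{d+1}\subset\mathbb R^D$ be the unit sphere. The lower bounds, namely Theorems 1(c), 2(c) and 3(b), assume that $\Lambda\ge\Lambda_0(d,D,k)$, so that the class contains small perturbations of $S$.

**Theorem 1.** *Let $h\le h_0$ and $\kappa=\max\{k/3,k-2\}$.*

*(a) If $M,N\in\mathfrak M_k$ and $d_H(M,N)\le h^k$, then every shortest path $\sigma$ in $N$ satisfies $\operatorname{err}_M(\sigma)\le Ch^\kappa$.*

*(b) There is a method whose output has $\operatorname{err}_M\le Ch^\kappa$ for all $p,q\in M$, whenever the Sampling Assumptions hold.*

*(c) Let $R$ be a quasi-uniform sample of $S$ with fill distance $h$. Let $p\in S$, and let $\alpha$ be any continuous curve in $\mathbb R^D$ from $p$ to $-p$. Then there is $M\in\mathfrak M_k$ containing $R\cup\{p,-p\}$, with $d_H(M,S)\le h^k$, such that $\operatorname{err}_M(\alpha)\ge ch^\kappa$.*

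In (c), the fill distance of $R$ in $M$ is at most $2h$. Taking $\alpha$ to be the output of a method, we see that no method improves the order in (b). As usual for worst-case bounds, $M$ depends on $h$ and on the method.

**Theorem 2.** *Let $\alpha$ be a path in $M\in\mathfrak M_k$ with excess at most $\varepsilon\le1$.*

*(a) We have $\operatorname{err}_M(\alpha)\le C\varepsilon^{1/3}$.*

*(b) If $k\ge4$, then $\operatorname{err}_M(\alpha)\le C\varepsilon^{1/2}$.*

*(c) For every small $\varepsilon$ there are such $M$ and $\alpha$ with $\operatorname{err}_M(\alpha)\ge c\varepsilon^{1/3}$ if $k\le3$, and with $\operatorname{err}_M(\alpha)\ge c\varepsilon^{1/2}$ if $k\ge4$.*

We say that a shortest path has *margin* $\tau$ if it remains shortest when prolonged by $\tau$ beyond its final point. Put

$$
\Omega(h,\tau)=\min\left\{1,\ \sqrt{h^k/\tau},\ h^{k-1}/\tau\right\}.
$$

**Theorem 3.** *Let $h\le h_0$ and $0<\tau\le1/2$.*

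*(a) Let $M,N\in\mathfrak M_k$ with $d_H(M,N)\le h^k$. Let $\gamma$ be a shortest path in $M$ from $p$ to $q$ with margin $\tau$. Then every shortest path $\sigma$ in $N$ from $\Pi_Np$ to $\Pi_Nq$ satisfies $d_F(\gamma,\sigma)\le C\,\Omega(h,\tau)$.*

*(b) Let $R$ be a quasi-uniform sample of $S$ with fill distance $h$, and let $\gamma$ be a great-circle arc of length $\pi-\tau$ from $p$ to $q$. Then there is $N\in\mathfrak M_k$ containing $R\cup\{p,q\}$, with $d_H(N,S)\le h^k$, such that every shortest path $\sigma$ in $N$ from $p$ to $q$ satisfies $d_F(\gamma,\sigma)\ge c\,\Omega(h,\tau)$.*

In (b), the manifolds $S$ and $N$ supply identical data. Every method therefore misses the shortest path from $p$ to $q$ by $c\,\Omega/2$ on one of them.

**Remark 1.** The lower bounds apply to the procedure of [16], as to any other method. The Manifold-MLS satisfies $d_H(M,M^h)=O(h^k)$ [15], and a constant factor is absorbed by rescaling $h$. Theorems 1(a) and 3(a) therefore apply to $N=M^h$ whenever $M^h$ stays in a fixed class $\mathfrak M_k$. The analysis in [16] uses a $C^k$ bound of this kind. We do not prove it here, and Theorem 1(b) does not depend on it.

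Exact minimization on $N$ is not needed. By Theorem 2, the order $h^\kappa$ is already attained by any path in $N$ of excess $O(h^k)$ when $k\le4$, or $O(h^{2k-4})$ when $k\ge4$.

**Remark 2.** Theorems 1(a), 2(a) and 2(b) extend to manifolds that are only $C^k$. Approximate the embeddings in $C^k$ by smooth ones, double $\Lambda$, and use the fact that limits of shortest paths are shortest. For Theorem 1(a), first use Theorem 2(a) to approximate $\sigma$ by shortest paths of the smoothed manifolds.

## 3 Proof of the Lower Bounds

### 3.1 Perturbations That the Sample Cannot See

For a smooth function $u$ on $S$, put $S_u=\{(1+u(x))x:x\in S\}$. There are $\lambda_0\in(0,1/2]$ and $\Lambda_0$ such that $S_u\in\mathfrak M_k$ whenever $\|u\|_{C^k}\le\lambda_0$ and $\Lambda\ge\Lambda_0$.

Distinct points of $R$ are at spherical distance at least $\nu h$, where $\nu\in(0,1]$ depends only on $c_{qu}$. Choose a smooth $\zeta:S\to[0,1]$ that vanishes on $R$, equals $1$ outside the balls of radius $\nu h/4$ about $R$, and satisfies $|\nabla^j\zeta|\le Ch^{-j}$ for $j\le k$. We need three elementary observations.

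**Lifting.** Let $x(s)$ be a path in $S$ and put $v=u\circ x$. Its radial lift to $S_u$ has speed $\sqrt{(1+v)^2+\dot v^2}$, so

$$
1+v\le\text{speed}\le1+v+\dot v^2. \tag{2}
$$

**Crossing.** Every path in $S$ whose endpoints are at least $1/2$ apart satisfies

$$
\int\zeta\,ds\ge1/8. \tag{3}
$$

Indeed, it contains $\lfloor1/(2\nu h)\rfloor$ non-overlapping subpaths whose endpoints are at least $\nu h$ apart. The balls have diameter $\nu h/2$ and are at least $\nu h/2$ from each other. Each subpath therefore has length at least $\nu h/2$ outside them.

**Detours.** Let $q_1$ lie at distance $\pi-t$ from $p_1$, where $0\le t\le1/2$. Leave $p_1$ in a direction at angle $\phi$ from that of $q_1$, follow the great circle for a length $3\pi/4$, and then take the shortest arc to $q_1$.

This last arc lies in the cap of radius $\pi/4$ about $-p_1$. By the law of cosines at $-p_1$, its length $b$ satisfies

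$$\cos b=\cos(\pi/4-t)-\sin(\pi/4)\sin t\,(1-\cos\phi).$$

Since $b\in[1/4,4/3]$, we get

$$
\text{length of the detour}\le\pi-t+Ct\phi^2. \tag{4}
$$

### 3.2 The Ridge

Fix orthogonal points $p,z\in S$, and let $m(s)=p\cos s+z\sin s$. For $w\ge h$, let $T_w$ be the $w$-neighborhood in $S$ of the arc $m([\pi/4,\pi/2])$. Choose a smooth $\chi_w:S\to[0,1]$ that equals $1$ on $T_w$, is supported in $T_{2w}$, and satisfies $|\nabla^j\chi_w|\le Cw^{-j}$ for $j\le k$. The *ridge* is

$$
u=\lambda h^k\chi_w\zeta .
$$

We fix $\lambda>0$ so small that $\|u\|_{C^k}\le\lambda_0$ and $|u|\le h^k$. This choice is independent of $h$ and $w$. Then $S_u\in\mathfrak M_k$ and $R\subset S_u$.

**Lemma 5.** *There is $c_0\in(0,1/4)$ with the following property. Suppose that $h\le w\le c_0$, $0\le\delta\le c_0$ and $\delta w^2\le c_0h^k$. Then no shortest path in $S_u$ does all of the following:*

1. *it starts within $c_0w$ of $p$;*
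2. *it passes within $c_0w$ of $z$;*
3. *the radial projections of its endpoints are at spherical distance at least $\pi-\delta$.*

*Proof.* Suppose that $\gamma$ is such a path. Let $\bar\gamma$ be its radial projection, with endpoints $p_1,q_1$. The constants $C$ in this proof do not depend on $c_0$. For small $c_0$, the support of $u$ lies at distance between $\pi/5$ and $3\pi/5$ from $p_1$. In particular, $p_1$ and $q_1$ are also the endpoints of $\gamma$.

**Walking around the ridge.** The direction at $p_1$ of a point $x$ is the normalized projection of $x$ onto $p_1^\perp$. In the above range of distances it is a Lipschitz function of $(x,p_1)$. It equals $z$ when $p_1=p$ and $x\in m([\pi/4,\pi/2])$. So the directions of the points of $T_{2w}$ form a set of diameter at most $Cw$.

Since $d\ge2$, some direction outside this set makes an angle at most $Cw$ with the direction of $q_1$. The corresponding detour avoids the support of $u$, and hence lies in $S_u$. By (4),

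$$\operatorname{length}(\gamma)\le\rho_S(p_1,q_1)+C\delta w^2.$$

Together with (2), this gives

$$
\operatorname{excess}_S(\bar\gamma)+\int_{\bar\gamma}u\,ds\le C\delta w^2. \tag{5}
$$

Both terms on the left are nonnegative.

**Walking along the ridge.** Let $z_1\in\bar\gamma$ be within $Cc_0w$ of $z$. The shortest arc from $p_1$ to $z_1$ has length close to $\pi/2$, so it remains shortest when prolonged by $r_0$. By (5) and Lemma 3, the part of $\bar\gamma$ from $p_1$ to $z_1$ is within Fréchet distance $C\sqrt\delta\,w$ of this arc. The arc is in turn within $Cc_0w$ of $m|_{[0,\pi/2]}$.

For small $c_0$, it follows that $\bar\gamma$ has a subpath inside $T_w$ whose endpoints are at least $1/2$ apart. By (3) and (5),

$$\lambda h^k/8\le\int_{\bar\gamma}u\,ds\le Cc_0h^k.$$

This is false when $c_0$ is small enough. ∎

### 3.3 Proofs of Theorems 1(c), 2(c) and 3(b)

*Proof of Theorem 1(c).* The curve $\alpha$ meets the hyperplane $p^\perp$ at some point $z_0$. Let $z$ be a point of the equator $S\cap p^\perp$ nearest to $z_0$. Take $w=h^{2/3}$ if $k=2$ and $w=h$ if $k\ge3$. Put $\delta=c_0h^\kappa$. Then $h^\kappa\le w$ and $\delta w^2=c_0h^k$. Let $M=S_u$, where $u$ is the ridge.

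Suppose that a shortest path $\gamma$ in $M$ has $d_F(\alpha,\gamma)<e$. Then $\gamma$ starts within $e$ of $p$, and its projected endpoints are at spherical distance at least $\pi-4e$. It also has a point $x$ within $e$ of $z_0$.

The point $x$ is within $h^k$ of $S$ and within $e$ of $p^\perp$, so it is within $C(e+h^k)$ of the equator. By the choice of $z$, we get $|x-z|\le C(e+h^k)$. For $e=ch^\kappa$ with $c$ and $h$ small, this contradicts Lemma 5. ∎

*Proof of Theorem 2(c).* For $k\le3$, use the ridge with $k=3$, $w=h$ and $\zeta\equiv1$. The proof of Lemma 5 is unchanged, and $S_u\in\mathfrak M_3\subset\mathfrak M_2$. By (2), the lift $\alpha$ of $m|_{[0,\pi]}$ has excess at most $Ch^3$. As in the preceding proof, Lemma 5 gives $\operatorname{err}_{S_u}(\alpha)\ge ch$. Now take $Ch^3=\varepsilon$.

For $k\ge4$, let $n\in S$ be orthogonal to $p$ and $z$. Join the three points $m(0)$, $m(1)\cos\theta+n\sin\theta$ and $m(2)$ by two arcs in $S$. This path has excess at most $C\theta^2$. The three vectors span a parallelepiped of volume at least $c\theta$. Hence every great circle misses one of the three points by at least $c\theta$. ∎

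*Proof of Theorem 3(b).* Write $\gamma=m|_{[0,\pi-\tau]}$.

**The case $\tau\le c_0h^{k-2}$.** Use the ridge with $\delta=\tau$ and $w=\min\{c_0,(c_0h^k/\tau)^{1/2}\}\ge h$. By Lemma 5, no shortest path in $N=S_u$ from $p$ to $q$ comes within $c_0w$ of $z\in\gamma$. Hence $d_F(\gamma,\sigma)\ge c_0w\ge c\,\Omega$.

**The case $\tau>c_0h^{k-2}$.** We replace the ridge by a sideways slope. With $n$ as above, put

$$u(x)=\lambda h^{k-1}\langle x,n\rangle\,\chi_h(x)\,\zeta(x).$$

We have $|\langle x,n\rangle|\le2h$ on the support of $u$. So for small $\lambda$, the manifold $N=S_u$ belongs to $\mathfrak M_k$, contains $R\cup\gamma$, and is within $h^k$ of $S$.

Let $\Delta=d_F(\gamma,\sigma)$. Along the radial projection of $\sigma$ we have $|\langle x,n\rangle|\le2\Delta$. By (2),

$$
\rho_N(p,q)\ge\pi-\tau-Ch^{k-1}\Delta. \tag{6}
$$

Next, take the detour that leaves $p$ in the direction $z\cos\phi-n\sin\phi$, where $0<\phi\le h/2$. Along it, $u\le0$ and $|\frac{d}{ds}u|\le Ch^{k-2}\phi$. For $s\in[\pi/4,\pi/2]$ it lies in $T_h$ and has $\langle x,n\rangle\le-\phi/2$. By (2), (3), (4) and the inequality $h^{2k-4}\le\tau/c_0$,

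$$
\rho_N(p,q)\le\pi-\tau+C\tau\phi^2-\lambda h^{k-1}\phi/16 .
$$

Choose $\phi=ch^{k-1}/\tau$ with $c$ so small that $\phi\le h/2$ and $C\tau\phi\le\lambda h^{k-1}/32$. Comparison with (6) gives $\Delta\ge c\phi\ge c\,\Omega$. ∎

**Remark 3.** Take $\tau=1/2$ and $\lambda$ small. Then $N$ is simply connected and its sectional curvatures are close to $1$. Klingenberg's estimate [8, Chapter 5] shows that its injectivity radius is at least $\pi-1/4$. So $\sigma$ has margin $1/4$, and the order $h^{k-1}$ cannot be improved even when the margin is known to be at least $1/4$.

## 4 Proof of the Upper Bounds

### 4.1 Shortening a Path

*Proof of Theorem 2(a).* Let $\alpha$ have length $\ell$, and put $t=\varepsilon^{1/3}$. The claim is trivial unless $\varepsilon$ is small and $\ell>2t$. Let $x=\alpha(\ell-t)$. Let $\beta$ be a shortest path from $\alpha(0)$ to $x$, and let $\omega$ be a shortest path from $x$ to $\alpha(\ell)$. The length of $\omega$ lies in $[t/2,t]$.

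Each of $\alpha|_{[0,\ell-t]}$ and $\beta$, when followed by $\omega$, has excess at most $\varepsilon$. By Lemma 3, both are within $C\sqrt{\varepsilon/t}$ of the backward prolongation of $\omega$. Their lengths differ by at most $\varepsilon$. Therefore

$$d_F(\alpha,\beta)\le t+C\sqrt{\varepsilon/t}+\varepsilon\le C\varepsilon^{1/3}.\qquad∎$$

### 4.2 A Criterion for a Geodesic to Be Shortest

In this subsection and the next, $k\ge3$ unless stated otherwise. Let $\alpha:[0,\ell]\to M$ be piecewise smooth, with speed at most $1$ and $\ell\le\Lambda+1$. Let $F(s):\mathbb R^d\to T_{\alpha(s)}M$ be a parallel orthonormal frame, and write $\dot\alpha=Fa$. For a unit-speed geodesic we always choose $F$ so that $a=e_1$.

For a continuous, piecewise smooth $V:[0,\ell]\to\mathbb R^d$, define

$$
\alpha_V(s)=\exp_{\alpha(s)}\big(F(s)V(s)\big),\qquad E_\alpha(V)=\int_0^\ell|\dot\alpha_V|^2\,ds,\qquad\|V\|=\sup(|V|+|\dot V|).
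$$

We call $V$ *admissible* if $V(0)=V(\ell)=0$ and $\|V\|\le1$.

For fixed $s$, the vector $\partial_s\alpha_{rV}(s)$ is a Jacobi field along the geodesic $r\mapsto\alpha_{rV}(s)$. In the frame obtained by transporting $F(s)$ along this geodesic, its coordinates $J(r)$ solve

$$
J''+KJ=0,\qquad J(0)=a(s),\qquad J'(0)=\dot V(s). \tag{7}
$$

Here $K(r)=\mathcal R(\cdot,V(s))V(s)$, and $\mathcal R$ is the curvature tensor in that frame. Thus $E_\alpha(rV)=\int|J(r)|^2ds$. Since $|K|\le C|V(s)|^2$, we have

$$
|J(1)-a-\dot V|\le C|V|^2(1+|\dot V|)\qquad\text{where }|V|\le1. \tag{8}
$$

**Lemma 6.** *Let $\gamma:[0,\ell]\to M$ be a unit-speed geodesic with $\ell\le\Lambda+1$ and excess at most $\eta$. Suppose that $E_\gamma(V)\ge\ell-\eta\|V\|^2$ for every admissible $V$. Then removing a final piece of length at most $C\eta$ from $\gamma$ leaves a shortest path.*

*Proof.* Put $t=C_0\eta$ and $b=\ell-t$, where $C_0$ is a large constant chosen below. We may assume that $\eta$ is small in terms of $C_0$, and that $b>r_0$, since otherwise the claim is trivial. The other constants in this proof do not depend on $C_0$.

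Let $\beta:[0,b]\to M$ be a constant-speed shortest path from $\gamma(0)$ to $\gamma(b)$. Its speed lies in $[1-C\eta,1]$. Put $\theta=|\dot\beta(b)-\dot\gamma(b)|$. It suffices to show that $\theta=0$.

**Writing $\beta$ over $\gamma$.** The path $\beta$ followed by $\gamma|_{[b,\ell]}$ has excess at most $\eta$. Lemma 1 gives $\theta\le CC_0^{-1/2}+C\eta$, which is as small as we wish. By (G2), $|\beta-\gamma|+|\dot\beta-\dot\gamma|\le C\theta$ on $[0,b]$. Hence $\beta=\gamma_U$, with $U(0)=U(b)=0$ and $|U|\le C\theta$.

Parallel transport over a distance $|U|$ changes a frame by at most $C|U|$. So $|J(1)-e_1|\le C\theta$, and (8) gives $|\dot U|\le C\theta$. Extend $U$ by zero to $[b,\ell]$. Then $E_\gamma(U)\le\ell$.

**Cutting the corner.** Let $V=U$ on $[0,b-t]$, and let $V$ be affine on $[b-t,b+t]$ with $V(b+t)=0$. Then $\|V\|\le C\theta\le1$, so $V$ is admissible. On $[b-t,b+t]$ we have $|U|,|V|\le Ct\theta$, and $\dot U$ and $\dot V$ have the same integral. By (8) and the Cauchy–Schwarz inequality,

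$$
E_\gamma(V)-E_\gamma(U)\le\int_{b-t}^{b+t}\big(|\dot V|^2-|\dot U|^2\big)\,ds+Ct^3\theta^2\le-\frac{|U(b-t)|^2}{2t}+Ct^3\theta^2 .
$$

Applying (G3) at $\gamma(b)$ gives $|U(b-t)|=\rho(\beta(b-t),\gamma(b-t))\ge t\theta/2$. Since $t$ is small, it follows that $E_\gamma(V)\le\ell-t\theta^2/16$.

The hypothesis now yields $C_0\eta\theta^2/16\le C\eta\theta^2$. For large $C_0$, this forces $\theta=0$. ∎

We verify the hypothesis of Lemma 6 by borrowing it from a nearby curve.

**Lemma 7.** *Let $\alpha$ in $M$ and $\tilde\alpha$ in $N$ be curves on $[0,\ell]$ with frames as above. Assume either that $N=M$, or that $d_H(M,N)\le h^k$ with $h\le h_0$ and $h^{k-2}\le\eta$. Assume also that*

$$|\alpha(0)-\tilde\alpha(0)|+|F(0)-\tilde F(0)|+\sup|a-\tilde a|\le\eta.$$

*Then $\sup|\alpha-\tilde\alpha|\le C\eta$. Moreover, for admissible $V$, the functions $f(r)=E_\alpha(rV)$ and $\tilde f(r)=E_{\tilde\alpha}(rV)$ satisfy $|f''-\tilde f''|\le C\eta$ on $[-1,1]$.*

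*Proof.* A curve and its parallel frame solve the system

$$\dot\alpha=Fa,\qquad \dot Fe_i=\mathrm{II}(Fa,Fe_i)$$

in $\mathbb R^D$. By Lemma 4(b), or by (G1) when $N=M$, Grönwall's inequality shows that the two curves and their frames stay within $C\eta$. The same argument applies along the geodesics $r\mapsto\alpha_{rV}(s)$ and $r\mapsto\tilde\alpha_{rV}(s)$, with $a$ and $\tilde a$ both replaced by $V(s)$.

The Gauss equation now gives $|K-\tilde K|\le C\eta$. By (7), $|J-\tilde J|+|J'-\tilde J'|\le C\eta$. The claim follows from the identity $f''=2\int(|J'|^2-\langle KJ,J\rangle)\,ds$. ∎

### 4.3 Proofs of Theorems 1(a), 1(b) and 2(b)

*Proof of Theorem 1(a).* Let $k=2$. By Lemma 4(c) and (1), the path $\Pi_M\sigma$ has excess at most $Ch^2$. Theorem 2(a) gives the claim.

Let $k\ge3$, put $\eta=Ch^{k-2}$, and let $\sigma$ have length $\ell$. By Lemma 4(a), there is an orthonormal frame at $\Pi_M\sigma(0)$ within $Ch^{k-1}$ of the initial frame of $\sigma$. Let $\gamma:[0,\ell]\to M$ be the geodesic that starts along its first vector. By Lemma 7, $|\gamma-\sigma|\le C\eta$. By (1), the excess of $\gamma$ is at most $C\eta$.

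Let $V$ be admissible with $\|V\|=1$, and put $f(r)=E_\gamma(rV)$ and $\tilde f(r)=E_\sigma(rV)$. At $r=0$, both functions have value $\ell$ and derivative $2\int\langle e_1,\dot V\rangle\,ds=0$. Since $\sigma$ is shortest, the Cauchy–Schwarz inequality gives $\tilde f\ge\ell$. Lemma 7 then gives $f(r)\ge\ell-C\eta r^2$ for $|r|\le1$.

This is the hypothesis of Lemma 6. Hence $\gamma$ is within $C\eta$ of a shortest path, and so is $\sigma$. ∎

*Proof of Theorem 1(b).* Select any $N\in\mathfrak M_k$ that contains $R$ with fill distance at most $h$. One exists, since $M$ qualifies. Output the segment from $p$ to $\Pi_Np$, a shortest path in $N$ to $\Pi_Nq$, and the segment to $q$. Lemma 4(d) and part (a) give the bound. We make no claim about the cost of selecting $N$. ∎

For Theorem 2(b) we need an inequality in one variable, which is proved in the Appendix.

**Lemma 8.** *Let $\varphi\ge0$ on $[-1,1]$, with $\|\varphi\|_{C^4}\le B$ and $\varphi(0)\le\varepsilon\le1$. Then*

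$$\varphi(r)\ge\varphi(0)+\varphi'(0)r-C_B\sqrt\varepsilon\,r^2\qquad(|r|\le1).$$

*Proof of Theorem 2(b).* We may assume that $\varepsilon$ is small. If $\ell\le r_0$, the polygon $\alpha_0$ is a shortest path and Lemma 2 gives the claim.

Otherwise, let $\gamma:[0,\ell]\to M$ be the unit-speed geodesic with the initial point and direction of $\alpha_0$. Give both curves the same initial frame. By Lemma 2, the velocity of $\alpha_0$ in its parallel frame stays within $\eta=C\sqrt\varepsilon$ of $e_1$. By Lemmas 2 and 7, $|\gamma-\alpha|\le C\eta$. In particular, $\gamma$ has excess at most $C\eta$.

Let $V$ be admissible with $\|V\|=1$, and put $\tilde f(r)=E_{\alpha_0}(rV)$. Then

$$\tilde f(0)\le\ell,\qquad \tilde f(r)\ge(\ell-\varepsilon)^2/\ell\ge\ell-2\varepsilon.$$

Since $k\ge4$, (G1) bounds $K$, $K'$ and $K''$ in (7). Hence $\|\tilde f\|_{C^4[-1,1]}\le C$. Lemma 8, applied to $\tilde f-\ell+2\varepsilon$, gives

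$$\tilde f(r)-\tilde f(0)-\tilde f'(0)r\ge-C\eta r^2.$$

By Lemma 7, the same inequality holds for $f(r)=E_\gamma(rV)$. Since $f(0)=\ell$ and $f'(0)=0$, Lemma 6 applies to $\gamma$ and finishes the proof. ∎

### 4.4 Prescribed Endpoints

*Proof of Theorem 3(a).* Here $k\ge2$. Let $\ell$ and $\tilde\ell$ be the lengths of $\gamma$ and $\sigma$. By Lemma 4(c) and (1), $|\ell-\tilde\ell|\le Ch^k$. Put

$$\ell_0=\min\{\ell,\tilde\ell\},\qquad \Delta=\max_{[0,\ell_0]}|\gamma-\sigma|.$$

It suffices to bound $\Delta$, and we may assume that $\ell_0>0$.

Complete $\Pi_M\sigma$ to a path from $p$ to $q$. By Lemma 4(c), this adds a length of at most $Ch^{2k-1}$. The completed path has excess $\varepsilon\le Ch^k$. Its excess is unchanged when we append the prolongation of $\gamma$ by $\min\{\tau,r_0\}$. Lemma 3 therefore gives

$$
\Delta\le C\sqrt{\varepsilon/\tau}+Ch^k. \tag{9}
$$

Thus $\Delta\le C\min\{1,\sqrt{h^k/\tau}\}$, which is the whole claim when $k=2$.

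For $k\ge3$ we improve the bound on $\varepsilon$. Put $u=\Pi_N\gamma-\gamma$ and $v=\Pi_M\sigma-\sigma$. By Lemma 4(c), these have size at most $h^k$, and their derivatives have size at most $Ch^{k-1}$. Since $\sigma$ is shortest, $\tilde\ell\le\operatorname{length}(\gamma+u)$. Using $\sqrt{1+x}\le1+x/2$, we obtain

$$
\begin{aligned}
\varepsilon&\le\big[\operatorname{length}(\sigma+v)-\tilde\ell\,\big]+\big[\operatorname{length}(\gamma+u)-\ell\,\big]+Ch^{2k-1}\\
&\le\int_0^{\tilde\ell}\langle\dot\sigma,\dot v\rangle\,ds+\int_0^\ell\langle\dot\gamma,\dot u\rangle\,ds+Ch^{2k-2}.
\end{aligned}
$$

We integrate by parts. The boundary terms are $O(h^{2k-1})$ by Lemma 4(a), because $u$ is normal to $N$ and $v$ is normal to $M$. Restricting the resulting integrals to $[0,\ell_0]$ costs $O(h^{2k})$. With $\xi=\sigma-\gamma$, we get

$$
\varepsilon\le\int_0^{\ell_0}\big(|\ddot\gamma|\,|u+v|+|\ddot\xi|\,|v|\big)\,ds+Ch^{2k-2}. \tag{10}
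$$

By Lemma 4(c),

$$|u+v|\le|\Pi_M\Pi_N\gamma-\gamma|+Ch^{k-1}|\sigma-\Pi_N\gamma|\le Ch^{k-1}(\Delta+h^k).$$

By Lemma 4(b) and the geodesic equations, $|\ddot\xi|\le C(|\dot\xi|+\Delta+h^{k-2})$. On any interval $I\subset[0,\ell_0]$ we also have

$$\sup_I|\dot\xi|\le2\Delta/|I|+|I|\sup_I|\ddot\xi|.$$

Split $[0,\ell_0]$ into at most $C$ intervals, short enough that the term in $\dot\xi$ can be absorbed on the left. This gives $\int|\dot\xi|\le C(\Delta+h^{k-2})$, and hence the same bound for $\int|\ddot\xi|$.

Now (10) becomes $\varepsilon\le C(h^{k-1}\Delta+h^{2k-2})$. Substituting into (9), we find

$$\tau\Delta^2\le C(h^{k-1}\Delta+h^{2k-2}).$$

Therefore $\Delta\le Ch^{k-1}/\tau$. ∎

## Appendix A: Two Auxiliary Estimates

### A.1 Proof of Lemma 4

Under either hypothesis, $d_H(M,N)\le h$. Let $x\in M$ and $y=\Pi_Nx$, and let $v\in T_xM$ be a unit vector. The point $x+\sqrt h\,v$ is within $Ch$ of $M$, and hence within $Ch$ of $N$. Points of $N$ at distance $O(\sqrt h)$ from $y$ are within $Ch$ of $y+T_yN$ [10, Theorem 4.18]. Therefore $\operatorname{dist}(v,T_yN)\le C\sqrt h$.

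By the inverse function theorem, $M$ and $N$ are near $x$ the graphs of two maps $g,\tilde g$ over one ball of radius $c$ in $T_xM$. Both maps have $C^k$ norm at most $C$. By (G1), these graphs contain all points of the two manifolds in a fixed neighborhood of $x$. We shrink the ball by a constant factor when needed.

For (d), the difference $g-\tilde g$ vanishes on the projected samples, which have fill distance at most $Ch$ in the ball. A $C^k$ function on a ball that vanishes on such a set is bounded by $Ch^k$ times its $C^k$ norm [17, Theorems 3.2 and 3.14]. Hence $\operatorname{dist}(x,N)\le Ch^k$, and (d) follows by symmetry.

Now assume $d_H(M,N)\le h^k$. Then $|g-\tilde g|\le Ch^k$, and the Landau–Kolmogorov inequality gives

$$|D^j(g-\tilde g)|\le Ch^{k-j}\qquad(j\le k).$$

The tangent projector is a smooth function of $Dg$, and the second fundamental form is a smooth function of $Dg$ and $D^2g$. The projector is Lipschitz on each manifold, and so is the second fundamental form when $k\ge3$. This proves (a) and (b).

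For (c), let $y\in N$ and $x=\Pi_My$. The differential of $\Pi_M$ at $y$ is $(I-A_{y-x})^{-1}P^M_x$, where the shape operator $A_{y-x}$ has norm at most $Ch^k$. For a unit vector $v\in T_yN$, part (a) gives $|v-P_x^Mv|\le Ch^{k-1}$. Hence $|P^M_xv|=1-O(h^{2k-2})$. Since $2k-2\ge k$, the first assertion follows. We also get $|d\Pi_M(v)-v|\le Ch^{k-1}$, which with (G1) gives the second.

Finally, for $x\in M$ the vector $\Pi_Nx-x$ is normal to $N$ and has length at most $h^k$. By (a), its component in $T_xM$ is $O(h^{2k-1})$. Removing that component from $\Pi_Nx$ leaves a point that projects to $x$. Since $\Pi_M$ is $2$-Lipschitz near $M$, the third assertion follows. ∎

### A.2 Proof of Lemma 8

Constants in this proof depend only on $B$. We may assume $\varepsilon>0$, and we put $\mu=\varepsilon^{1/4}$. Write

$$\varphi(r)=\varphi(0)+vr+ar^2+br^3+O(r^4).$$

From $\varphi(\pm r)\ge0$ we get

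$$
|v+br^2|\le\mu^4/r+ar+Br^3\qquad(0<r\le1). \tag{11}
$$

Taking $r=\mu$ shows that $a\ge-C\mu^2$. Put $A=\max\{a,0\}+\mu^2$, so that $\mu^2\le A\le C$ and $a\ge A-C\mu^2$.

Apply (11) at $r=c\sqrt A$ and at $r=2c\sqrt A$, and subtract. This gives $|b|\le C\sqrt A$. Then apply (11) at $r=\mu^2/\sqrt A\le\mu$. This gives $|v|\le C\mu^2\sqrt A$.

Let $G(r)=(\varphi(r)-\varphi(0)-vr)/r^2$, and let $c_1$ be a small constant. If $0<|r|\le c_1\sqrt A$, then

$$G(r)\ge a-|b||r|-Br^2\ge a-A\ge-C\mu^2.$$

If $|r|>c_1\sqrt A$, then $\varphi(r)\ge0$ gives

$$G(r)\ge-\mu^4/r^2-|v|/|r|\ge-C\mu^2.$$

In both cases $G(r)\ge-C\sqrt\varepsilon$, as claimed. ∎
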